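# A Short Proof of the Bound on the Minimal Fourier Degree of Symmetric Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shpilka and Tal proved that every non-linear symmetric function $f:\{0,1\}^k\to\{0,1\}$ has a nonzero Fourier coefficient at a non-empty set of size $O(\Gamma(k)+\sqrt k)$, where $\Gamma(k)$ is the length of the longest prime-free interval up to $k$. We prove this theorem in under a page. The proof quotes no earlier result on Boolean functions, and it handles balanced and unbalanced functions together.

Deriving the numerical bound $O(k^{0.525})$ from the theorem takes a deep result on prime gaps. We remove that dependence as well: a separate short argument, which uses no primes, gives the better bound $O(\sqrt k\log k)$. As a consequence, symmetric $k$-juntas on $n$ bits can be learned under the uniform distribution in time $n^{O(\sqrt k\log k)}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.

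## 1 Introduction

The Fourier coefficients of a Boolean function record its correlations with parities. A nonzero coefficient at a small non-empty set means that a few input bits already reveal something about the output. Constants have no such coefficient, and neither do parity and its negation. We call these four symmetric functions *linear*. This paper concerns all the others: how many levels of the spectrum of a non-linear symmetric function must one inspect before finding a nonzero coefficient?

**Learning juntas.** The question comes from learning theory. A $k$-junta is a function of $n$ bits that depends on only $k$ of them, and a learner has to identify it from random labelled examples. Mossel, O'Donnell and Servedio [MOS04] showed that symmetric juntas can be learned by searching the low levels of the spectrum. The number of levels searched is the exponent of $n$ in their running time.

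### 1.1 Our results

Let $\Gamma(k)$ be the maximum of $b-a$ over integers $1\le a\le b\le k$ for which $(a,b]$ contains no prime. Our main purpose is to give a simpler proof of the following theorem of Shpilka and Tal.

**Theorem 1.1** ([ST10]). *Every non-linear symmetric $f:\{0,1\}^k\to\{0,1\}$ satisfies $\hat f(S)\ne0$ for some non-empty $S$ with $|S|=O(\Gamma(k)+\sqrt k)$. For $k\ge7$ one can take $|S|\le\sqrt k+2\Gamma(k)+1$.*

Baker, Harman and Pintz [BHP01] proved that $\Gamma(k)=O(k^{0.525})$, and the Riemann hypothesis implies $\Gamma(k)=O(\sqrt k\log k)$ [Cra36]. Our second result reaches the latter bound on $|S|$ unconditionally.

**Theorem 1.2.** *Every non-linear symmetric $f:\{0,1\}^k\to\{0,1\}$ satisfies $\hat f(S)\ne0$ for some non-empty $S$ with $|S|=O(\sqrt k\log k)$.*

Theorem 1.2 does not replace Theorem 1.1, since $\Gamma(k)$ is believed to be far smaller than $\sqrt k$. It does give a faster guarantee for learning.

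**Corollary 1.3.** *Symmetric $k$-juntas on $n$ bits can be learned exactly from uniform examples, with failure probability at most $\delta$, in time $n^{O(\sqrt k\log k)}\cdot\mathrm{poly}(2^k,n,\log(1/\delta))$.*

### 1.2 Proof technique

Suppose that the low-level coefficients of $f$ vanish. A prime near $k$ shows that $f$ is constant on very small and very large weights. A prime near $k/2$ then shows that it is constant on the middle weights, and the second Fourier level gives a contradiction. This outline, including the choice of primes, is due to Shpilka and Tal. We simplify the proof in three ways.

- **There is no split according to bias.** The key lemma of [ST10] (Lemma 4.8) applies only to unbalanced functions, and balanced ones are covered by quoting a theorem of von zur Gathen and Roche. With values $\pm1$, the alternating sums that arise are odd, and for non-linear $f$ this forces them to be *equal*, not just congruent. That observation replaces both the quoted theorem and the case analysis of residues.
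- **One identity carries all the Fourier analysis.** We use only that $f$ is uncorrelated with low-degree polynomials. This replaces the characterization quoted from [KLM+09], and it turns the comparison of binomial weights in [ST10, Section 4.1] into a single expectation.
- **One congruence carries all the arithmetic.** In place of Lucas' theorem we need only $(1+z)^p\equiv1+z^p\pmod p$.

Theorem 1.2 is proved by a different method. The pigeonhole principle gives an integer combination of shifts that vanishes on the middle weights. A Chebyshev polynomial then shows that this combination cannot have a first nonzero value.

### 1.3 Related work

The bounds preceding [ST10] were about $2k/3$ [MOS04] and $O(k/\log k)$ [KLM+09]. Both papers, like [ST10], build on von zur Gathen and Roche [GR97], whose lower bound on the degree of two-valued polynomials gives $O(\Gamma(k))$ for balanced functions. Reducing $\binom{q-1}{i}$ modulo a prime $q$ is their idea. Studying the means of restrictions modulo primes comes from [KLM+09].

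Sun and Wang [SW26] recently obtained $O(k^{1/3}(\log k)^{2/3})$ for balanced functions, without prime gaps. Their proof takes about forty pages, and their result does not cover unbalanced functions. It is the closest work to Theorem 1.2: they also find an integer recurrence near the middle weights and isolate its first failure with a polynomial. Our recurrence is shorter than the number of vanishing levels. This gives a weaker exponent, but spares us their analysis of its characteristic roots.

Our pigeonhole step is the usual proof of Siegel's lemma. Using Chebyshev polynomials to isolate a first nonzero term is familiar from Borwein, Erdélyi and Kós [BEK99].

### 1.4 Organization

Section 2 fixes notation, and Section 3 derives Corollary 1.3. Section 4 proves Theorem 1.1 and relies only on Section 2. Section 5 proves Theorem 1.2.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $|x|$ for the number of ones in $x$. Logarithms are to base 2. By the definition of $\Gamma$, if $2\le b\le k$ is an integer, then the largest prime not exceeding $b$ is at least $b-\Gamma(k)$.

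Let $p$ be an odd prime. Dividing $(1+z)^p\equiv1+z^p$ by $1+z$, or squaring it, gives

$$(1+z)^{p-1}\equiv\sum_{i=0}^{p-1}(-1)^iz^i,\qquad(1+z)^{2p}\equiv1+2z^p+z^{2p}\pmod p.\tag{1}$$

### 2.1 Representations and nullity

Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\mathbf E[f\chi_S]$, where $x$ is uniform on $\{0,1\}^k$. Replacing $f$ by $1-2f$ multiplies each coefficient with $S\neq\emptyset$ by $-2$. So **from now on $f$ takes the values $\pm1$**. For symmetric $f$ we write $f(x)=F(|x|)$ and $\mu=\mathbf E[f]$.

**Definition 2.1** ([MOS04, KLM+09]). *The function $f$ is $t$-null if $\hat f(S)=0$ whenever $1\le|S|\le t$.*

On the cube, a polynomial $\phi$ of degree at most $t$ is a linear combination of the $\chi_S$ with $|S|\le t$. Hence, if $f$ is $t$-null,

$$\mathbf E[f\phi]=\mu\,\mathbf E[\phi].\tag{2}$$

Take $\phi$ to be the indicator that the last $k-m$ bits form a given string of weight $\ell$. It has degree $k-m$, so for $k-t\le m\le k$ we get

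$$\sum_{i=0}^m\binom miF(\ell+i)=2^m\mu\qquad(0\le\ell\le k-m).\tag{3}$$

In particular, the left side is an integer that does not depend on $\ell$.

## 3 Learning symmetric juntas

The algorithm is essentially that of [MOS04].

*Proof of Corollary 1.3, assuming Theorem 1.2.* Let $t=O(\sqrt k\log k)$ be the bound in Theorem 1.2. The coefficients of a $k$-junta are integer multiples of $2^{-k}$. By Hoeffding's inequality and a union bound, $O(4^k(n+\log(1/\delta)))$ examples determine all of them by rounding, except with probability $\delta/2$. Compute those with $1\le|S|\le t$.

If some are nonzero, then by symmetry the union of their sets is exactly the set of relevant variables, and we read the truth table from the examples. Otherwise the junta is affine over $\mathbb F_2$ by Theorem 1.2, and Gaussian elimination finds it. With the same number of examples, this last step fails with probability at most $\delta/2$ in either case. □

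## 4 The low levels of the spectrum

Throughout this section $f$ is symmetric.

### 4.1 The second level

**Lemma 4.1.** *If $f$ is $2$-null and $F$ is constant on $\{i:(2i-k)^2\le k\}$, then $f$ is constant.*

*Proof.* Call the constant $c$. The quadratic $\phi(x)=(2|x|-k)^2-k$ has mean zero, so $\mathbf E[(1-cf)\phi]=0$ by (2). The product $(1-cf)\phi$ is zero where $f=c$ and positive where $f\ne c$. Thus $f=c$ everywhere. □

### 4.2 Proof of Theorem 1.1

The next lemma takes care of the extreme weights, whatever the bias of $f$.

**Lemma 4.2.** *Let $q\le k$ be an odd prime. If $f$ is non-linear and $(k-q+1)$-null, then $F$ takes a single value $A$ on $[0,k-q]\cup[q,k]$.*

We deduce the theorem first.

*Proof of Theorem 1.1.* A non-constant function has a nonzero coefficient at some non-empty set, so we may assume $k\ge7$. Suppose that $f$ is non-linear and $t$-null, where $t=\sqrt k+2\Gamma(k)+1$.

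Put $b=\lceil(k-\sqrt k)/2\rceil$. Then $3\le b\le k/2$, and the interval in Lemma 4.1 is $[b,k-b]$. Let $p$ be the largest prime not exceeding $b$, and $q$ the largest prime not exceeding $b+p$. Both are odd. Both $2p$ and $q$ are at most $k$ and at least $2b-2\Gamma(k)\ge k-t+1$. So Lemma 4.2 applies, and (3) holds for $m=2p$.

Let $b\le i\le k-b$. Then $i-p\in[0,k-q]$ and $i+p\in[q,k]$. By (1) and (3) with $\ell=i-p$,

$$2^{2p}\mu\equiv F(i-p)+2F(i)+F(i+p)=2A+2F(i)\pmod p.$$

Since $2\not\equiv-2\pmod p$, the value $F(i)$ is the same for all these $i$. By Lemma 4.1, $f$ is constant, a contradiction. □

*Proof of Lemma 4.2.* For $0\le\ell\le k-q+1$ let

$$A_\ell=\sum_{i=0}^{q-1}(-1)^iF(\ell+i).$$

By (1) and (3) with $m=q-1$, these integers are congruent modulo $q$. Each is a sum of $q$ signs and is therefore odd. So they are congruent modulo $2q$.

We claim that $|A_\ell|<q$. Otherwise $F$ alternates on $q$ consecutive points, and (3) on these points gives $\mu=0$. Then (3) with $m=q-1$ is a recurrence, with first and last coefficients $1$, that is also satisfied by $\pm(-1)^i$. It extends the alternation in both directions to all of $\{0,\dots,k\}$. Thus $f$ is parity or its negation, which we excluded.

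Hence all the $A_\ell$ equal one odd integer $A$. For $0\le\ell\le k-q$,

$$F(\ell)+F(\ell+q)=A_\ell+A_{\ell+1}=2A\ne0,$$

and so $F(\ell)=F(\ell+q)=A$. □

This completes the proof of Theorem 1.1.

## 5 On three-valued polynomials and a bound without primes

Shpilka and Tal [ST10, Section 5] proposed improving their bound through lower bounds on the degree of three-valued polynomials. The bound available to them was $m-O(m/\log\log m)$ on $\{0,\dots,m\}$ [CST17]. We carry out their proposal with the following theorem.

**Theorem 5.1.** *A non-constant real polynomial $H$ that maps $\{0,\dots,m\}$ into $\{-1,0,1\}$ has degree at least $m-O(\sqrt m\log m)$.*

We write $\Delta H(x)=H(x+1)-H(x)$. This operator lowers the degree of a non-constant polynomial by exactly one, and $\Delta^rH(x)=\sum_i(-1)^{r-i}\binom riH(x+i)$.

*Proof of Theorem 1.2.* Let $t<k$ be the largest integer for which $f$ is $t$-null. Let $H$ be the polynomial of degree less than $k$ with

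$$H(i)=(-1)^i\,\frac{F(i+1)-F(i)}2\in\{-1,0,1\}\qquad(0\le i\le k-1).$$

If $H$ were constant, $F$ would have period 2 and $f$ would be linear. So $H$ is non-constant.

Subtracting consecutive instances of (3) with $m=k-t$ shows that $\Delta^{k-t}H$ vanishes at $0,\dots,t-1$. This polynomial has degree less than $t$, so it is zero, and $\deg H<k-t$. Theorem 5.1 gives $t=O(\sqrt k\log k)$. By the choice of $t$, there is a nonzero coefficient at level $t+1$. □

To prove Theorem 5.1 we use the Chebyshev polynomial of degree $s$,

$$T_s(z)=\tfrac12\Big[\big(z+\sqrt{z^2-1}\big)^s+\big(z-\sqrt{z^2-1}\big)^s\Big].$$

For real $z$, this formula gives $|T_s(z)|\le1$ when $|z|\le1$, and $|T_s(z)|\le|2z|^s$ when $|z|\ge1$. It also gives $T_s(1+\epsilon)\ge\frac12(1+\sqrt{2\epsilon})^s$ for $\epsilon\ge0$.

*Proof of Theorem 5.1.* Put $s=\lceil4\sqrt m\log m\rceil$, $N=m-2s$ and $y_i=2i-N$. We may assume that $m$ is large, so that $2s+1\le m/3$. Suppose for a contradiction that $\deg H<N-2s-1$.

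**A combination of shifts that vanishes in the middle.** The polynomial $H$ takes some value more than $m/3$ times, so $\deg H>2s$. Hence $H,\Delta H,\dots,\Delta^{2s}H$ are nonzero and have distinct degrees. They lie in the span of the $2s+1$ shifts $H(x),\dots,H(x+2s)$, so these shifts are linearly independent.

Consider the $m^{2s+1}$ distinct polynomials $\sum_{j=0}^{2s}c_jH(x+j)$ with all $c_j\in[m]$. On $\{0,\dots,N\}$ their values are integers of absolute value at most $m^2/3$, so at most $m^2$ values are possible at each point. At most $s$ points $i$ have $|y_i|<s$. Since $m^{2s}<m^{2s+1}$, two of the polynomials agree at all these points.

Let $W\ne0$ be their difference. On $\{0,\dots,N\}$ it takes integer values with $|W(i)|\le m^2$, and $W(i)=0$ when $|y_i|<s$. For every polynomial $R$ of degree at most $2s+1$ we have $\Delta^N(WR)=0$, and therefore

$$\sum_{i=0}^N(-1)^i\binom NiW(i)R(i)=0.\tag{4}$$

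**Isolating the first nonzero value.** As $\deg W<N$, there is $h\in\{0,\dots,N\}$ with $W(h)\ne0$. Choose it with $|y_h|$ minimal, and note that $|y_h|\ge s$. Apply (4) to

$$R(i)=(y_i+y_h)\,T_s\Big(1+\frac1N-v_i\Big),\qquad\text{where }v_i=\frac{y_i^2-y_h^2}{4Ns}.$$

The terms with $|y_i|<|y_h|$ or $y_i=-y_h$ vanish. The term $i=h$ has absolute value at least $2\binom NhT_s(1+1/N)$.

In every remaining term $|y_i|\ge|y_h|+2$, so $v_i\ge1/N$. The argument of $T_s$ then lies in $[-v_i,1]$, which gives

$$|R(i)|\le2N\max(1,2v_i)^s\le2Ne^{sv_i}.$$

The binomial coefficient cancels this growth. Indeed, for $N/2\le j<N$,

$$\binom N{j+1}\Big/\binom Nj=1-\frac{y_j+1}{j+1}\le e^{-(y_j+1)/N}=e^{-(y_{j+1}^2-y_j^2)/(4N)}.$$

Multiplying these inequalities and using $\binom Nj=\binom N{N-j}$, we get $\binom Ni\le\binom Nhe^{-sv_i}$. So each of the at most $N$ remaining terms has absolute value at most $2Nm^2\binom Nh$.

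It now follows from (4) that $T_s(1+1/N)\le N^2m^2\le m^4$. On the other hand, $1+u\ge2^u$ for $0\le u\le1$, so

$$T_s(1+1/N)\ge\tfrac12\big(1+\sqrt{2/m}\big)^s\ge\tfrac12\cdot2^{s\sqrt{2/m}}\ge\tfrac12m^5>m^4.$$

This contradiction shows that $\deg H\ge m-4s-1$. □
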